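\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diam}{diam}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1}:\ }
\newcommand{\step}[1]{\smallskip\noindent{\it Step #1.}\ }

\begin{document}

\title{Asymptotics for penalized additive $B$-spline regression\\ with many components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the limit law of the penalized spline estimator in an additive model with $D$ weakly dependent covariates. No sparsity is assumed, and $D$ may grow so fast that the fit uses a positive fraction of the $n$ degrees of freedom, or almost all of them. The components remain asymptotically normal and independent, but the classical formulae change in two ways. Each smoothing parameter is divided by the residual fraction of the degrees of freedom, and the prediction error of the whole fit is added to the error variance. A variance estimator that is consistent throughout this range gives confidence intervals. With $K$ knots, a light penalty and $DK/n\to\kappa<1$, the bivariate formula of Yoshida and Naito remains valid exactly when $\kappa=0$.
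\end{abstract}

{\it key words:} Additive model; Asymptotic normality; Degrees of freedom; Growing dimension; Penalized spline.

\section{Introduction}

Additive regression describes a response by a sum of one-dimensional effects,
\begin{equation}\label{model}
y_i=f_0+f_1(x_{i1})+\cdots+f_D(x_{iD})+\eps_i,\qquad i=1,\dots,n.
\end{equation}
It is commonly fitted by the penalized $B$-splines of Eilers and Marx (1996), using the backfitting algorithm of Buja et al.\ (1989). We study the distribution of this estimator when $D$ grows with $n$.

For $D=1$, the bias and variance of penalized splines were found by Claeskens et al.\ (2009) and Xiao (2019). Yoshida and Naito (2011) stated asymptotic normality for $D=2$, with about $n^\gamma$ knots, $1/3<\gamma<1/2$, and a light penalty. They left $D\ge3$ open, and Yoshida and Naito (2014) treated a ridge-corrected estimator for fixed $D$. Other results for fixed $D$ include Mammen et al.\ (1999) and Kim and Choi (2026) on smooth backfitting, and Cho and Liu (2026) on smoothing splines. The typical conclusion is an oracle formula: a component has the variance it would have if the others were known.

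For growing $D$, Gregory et al.\ (2021) and Bach et al.\ (2020) developed inference under sparsity, using debiased estimators. Without sparsity, Ferrere et al.\ (2026) obtained minimax rates in a range where the number of fitted parameters is $o(n/\log n)$.

More is known in linear models when the degrees of freedom are comparable to $n$. Cattaneo et al.\ (2018) derived the variance inflation of a least squares coefficient caused by many series terms. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) expressed the risk of ridge and kernel ridge regression through an effective penalty. Our quantities $\theta$ and $\rho^2$ come from that literature. Distributional results include Bellec and Zhang (2023), Han and Xu (2023) and Lam et al.\ (2026). Spline regressors lack the independence or sub-Gaussianity usually assumed in linear models. Indeed, a normalized $B$-spline on $K$ knots has fourth moment of order $K$.

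Our aim is one limit theorem that runs from fixed $D$ to fits that nearly interpolate the data. It allows dependent covariates, heteroscedastic errors with slightly more than two moments, and few or many knots. To our knowledge, the limit law of a penalized spline component was not previously known when the total degrees of freedom are of order $n$. The proof replaces the population by the sample one observation at a time, a device that Cheng and Montanari (2024) used for the risk. A limit law needs the accumulated drift to be $o(n^{-1/2})$ after normalization. We obtain this from a covariance inequality for additive functions.

Section 2 defines the estimator, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

\section{Model setting}

\subsection{Additive spline model}

In (\ref{model}), the pairs $(x_i,\eps_i)$ are independent copies of $(X,\eps)$, where $X\in[0,1]^D$ and $E[f_j(X_j)]=0$. We write $f=f_0+\sum_jf_j$. The dimension, the functions and the law of $(X,\eps)$ may depend on $n$.

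Fix integers $p,m\ge1$. Let $\B_j(x)$ be the vector of the $K_j+p$ $B$-splines of degree $p$ on $[0,1]$ with knots $k/K_j$, $k\in\mathbb Z$. Let $Z_j$ have rows $\B_j(x_{ij})'$. Let $\Delta_m$ be the $m$th difference matrix and $Q_m=\Delta_m'\Delta_m$. For $\lambda_j\ge0$, let $(\hat b_1,\dots,\hat b_D)$ minimize
\begin{equation}\label{crit}
\Big|y-\sum_jZ_jb_j\Big|^2+\sum_j\lambda_jb_j'Q_mb_j .
\end{equation}
The fitted function is $\hat f=\sum_j\B_j'\hat b_j$, and the estimator of $f_j$ is
$$
\hat f_j(x)=\B_j(x)'\hat b_j-\frac1n\sum_{i=1}^n\B_j(x_{ij})'\hat b_j .
$$
The residuals are $\hat e_i=y_i-\hat f(x_i)$, and $S$ is the matrix that maps $y$ to the fitted values.

\subsection{Backfitting algorithm}

Backfitting cycles through the updates
$$
b_j\leftarrow(Z_j'Z_j+\lambda_jQ_m)^{-1}Z_j'\Big(y-\sum_{k\ne j}Z_kb_k\Big).
$$
Let $\mathcal G$ be the space of additive splines $g=\sum_j\B_j'b_j$. By Theorem \ref{risk}, (\ref{crit}) is a strictly convex quadratic function of $g\in\mathcal G$ with probability tending to one. The updates minimize it exactly along subspaces that span $\mathcal G$. The fitted functions then converge to $\hat f$ from every initial value (Buja et al.\ (1989)).

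Centering is necessary, because moving a constant between components leaves (\ref{crit}) unchanged. In particular, the Hessian in $(b_1,\dots,b_D)$ is singular whenever $D\ge2$. The arXiv version of Yoshida and Naito (2011) reaches a different conclusion by treating $Z_1'Z_2$ as a band matrix, which in general it is not. We therefore use none of its results.

\section{Asymptotic theory}

The letters $c,C$ denote positive constants that do not depend on $n$ or $j$. We write $\|g\|^2=E[g(X)^2]$, where only the new point $X$ is integrated out. The model is subject to the following conditions.

\begin{itemize}
\item[(A1)] Each subvector $X_I$ has a density $q_I$, and the univariate densities satisfy $c\le q_j\le C$. There is a metric $\zeta$ on $\{1,\dots,D\}$ such that $\max_j\sum_ke^{-a\zeta(j,k)}\le C_a$ for every $a>0$, and
$$
\|q_{I\cup I'}-q_Iq_{I'}\|_\infty\le C_{|I|+|I'|}\,e^{-\zeta(I,I')}
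$$
for disjoint $I,I'$. Here $\zeta(I,I')$ is the distance between the two sets.
\item[(A2)] $V[\sum_jg_j(X_j)]\ge c\sum_jV[g_j(X_j)]$ for all square integrable $g_j$.
\item[(A3)] $E[\eps|X]=0$, $\sigma^2(X)=E[\eps^2|X]\ge c$, and $E[|\eps|^{2+\nu}|X]\le C$ for some $\nu\in(0,2]$.
\item[(A4)] $f_1,\dots,f_D$ lie in a fixed H\"older ball of order $s\in(0,p+1]$.
\end{itemize}

For $g=\sum\B_j'b_j$ and $\tilde g=\sum\B_j'\tilde b_j$, put $J(g,\tilde g)=n^{-1}\sum_j\lambda_jb_j'Q_m\tilde b_j$. Let $P$ be the matrix of $J$ in an orthonormal basis of $(\mathcal G,\|\cdot\|)$. If $\dim\ker P<n$, then by monotonicity there is a unique $\theta\in(0,1)$ with
\begin{equation}\label{theta}
\theta=1-n^{-1}\tr M,\qquad M=(I+P/\theta)^{-1}.
\end{equation}
The effective smoothing parameters are $\lambda_j/\theta$. The effective dimension $d_j$ of the $j$th component is defined by
$$
\mu_j=\frac{\lambda_jK_j}{n\theta},\qquad d_j=\frac{K_j}{\max(1,\mu_j^{1/(2m)})}.
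$$
Let $\bar f$ minimize $\|f-g\|^2+J(g,g)/\theta$ over $\mathcal G$, and let $\bar f_j$ be its components, centered by $E[\bar f_j(X_j)]=0$. Put $\beta=\bar f-f$, $\beta_j=\bar f_j-f_j$, $\bar\sigma^2=E[\eps^2]$ and
$$
\alpha=\frac1n\tr M^2,\qquad \rho^2=\frac{\|\beta\|^2+\alpha\bar\sigma^2}{1-\alpha}.
$$
Finally, let $G_j=E[\B_j(X_j)\B_j(X_j)']$, $\Sigma_j=E[\sigma^2(X)\B_j(X_j)\B_j(X_j)']$ and
\begin{equation}\label{V}
V_j(x)=\frac1n\B_j(x)'\Gamma_j^{-1}(\Sigma_j+\rho^2G_j)\Gamma_j^{-1}\B_j(x),\qquad
\Gamma_j=G_j+\frac{\lambda_j}{n\theta}Q_m .
\end{equation}
All these quantities are nonrandom. Our condition on the tuning is as follows.

\begin{itemize}
\item[(A5)] $\dim\ker P<n$, $K_j\le n$, $\min_jd_j\to\infty$, $\max_jd_j=O(n^\gamma)$ for some $\gamma<1/2$, and $\rho^2=O(1)$.
\end{itemize}

The number of coefficients may far exceed $n$, and $\theta$ may tend to zero at any rate.

\subsection{Asymptotic distribution of the penalized spline estimator}

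We begin with the sizes of these quantities. Put $a_j=K_j^{-s}+\min(1,\mu_j)\,d_j^{-\min(s,m)}$.

\begin{proposition}\label{bias}
Suppose that (A1)--(A4) hold, $\theta$ exists and $\min_jd_j\to\infty$. Then
$$
\|\beta_j\|_\infty^2\le C\sum_ke^{-c\zeta(j,k)}a_k^2,\qquad
\|\beta\|^2\le C\sum_ka_k^2,\qquad
\alpha\asymp1-\theta\asymp\frac1n\sum_kd_k,
$$
and $V_j(x)\asymp(1+\rho^2)d_j/n$ for fixed $x\in(0,1)$.
\end{proposition}

In particular $\|\beta_j\|_\infty\le C\max_ka_k$, whatever $D$ is. With common tuning, (A5) can be checked without solving (\ref{theta}).

\begin{proposition}\label{common}
Suppose that (A1)--(A4) hold, $K_j=K\le n$, $\lambda_j=\lambda>0$ and
$$
d^*=\min\Big\{K,\ K\Big(\frac{n}{\lambda K}\Big)^{1/(2m)},\ \frac nD\Big\}\to\infty .
$$
Then $\theta$ exists for large $n$, and $d_j\asymp d^*$. Condition (A5) holds if, in addition, $d^*=O(n^\gamma)$ with $\gamma<1/2$, $D=O((d^*)^{2\min(s,m)})$ and $\liminf|DK/n-1|>0$.
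\end{proposition}

The first theorem identifies $\rho^2$ and $\theta$. Let $\hat\theta=1-n^{-1}\tr S$.

\begin{theorem}\label{risk}
Under (A1)--(A5), the criterion (\ref{crit}) is strictly convex on $\mathcal G$ with probability tending to one, and
$$
\max_j\|\hat f_j-f_j\|_\infty=o_P(1),\qquad
\|\hat f-f\|^2=\rho^2+o_P(1),\qquad
\hat\theta/\theta=1+o_P(1).
$$
\end{theorem}

Thus all components are estimated consistently, even when their sum is not. The next theorem is our main result.

\begin{theorem}\label{clt}
Suppose that (A1)--(A5) hold. Fix $t_1,\dots,t_l\in(0,1)$. Let $j_1,\dots,j_l$ be indices, possibly depending on $n$, such that the pairs $(j_a,t_a)$ are distinct. Then
$$
\left(\frac{\hat f_{j_a}(t_a)-f_{j_a}(t_a)-\beta_{j_a}(t_a)}{\sqrt{V_{j_a}(t_a)}}\right)_{a=1,\dots,l}
\xrightarrow{\ d\ }N_l(0,I_l).
$$
\end{theorem}

The variance can be estimated from the residuals, without estimating $\sigma^2(\cdot)$ or $\rho^2$ separately. Put
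$$
\hat V_j(x)=\B_j(x)'\hat\Lambda_j^{-1}Z_j'\diag(\hat e_1^2,\dots,\hat e_n^2)Z_j\hat\Lambda_j^{-1}\B_j(x),\qquad
\hat\Lambda_j=\hat\theta Z_j'Z_j+\lambda_jQ_m .
$$
This is the univariate sandwich formula with the factor $\hat\theta$ inserted.

\begin{theorem}\label{var}
Under (A1)--(A5), $\hat V_j(x)/V_j(x)\to1$ in probability for fixed $x\in(0,1)$ and any sequence of indices $j$.
\end{theorem}

\begin{corollary}\label{ci}
Suppose also that $\beta_j(x)=o(\sqrt{d_j/n})$, which holds if $\max_ka_k=o(\sqrt{d_j/n})$. Then for every $u>0$ the interval $\hat f_j(x)\pm u\,\hat V_j(x)^{1/2}$ covers $f_j(x)$ with probability tending to $\Pr(|N(0,1)|\le u)$.
\end{corollary}

\subsection{Range of the oracle formula}

If $\sum_jd_j=o(n)$ and $\sum_ja_j^2\to0$, then $\theta\to1$ and $\rho\to0$, so both corrections in (\ref{V}) disappear. For the numbers of knots used by Yoshida and Naito (2011), we can say exactly when this happens. Their asymptotic variance is $V_j^0(x)=n^{-1}\B_j(x)'G_j^{-1}\Sigma_jG_j^{-1}\B_j(x)$.

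\begin{corollary}\label{sharp}
Suppose that (A1)--(A4) hold with $s\ge1$. Let $K_j=K\asymp n^\gamma$ with $1/3<\gamma<1/2$, let $0<\lambda_j=\lambda=o(n/K)$, and let $DK/n\to\kappa\in[0,\infty)\setminus\{1\}$. Then Theorem \ref{clt} holds with the bias omitted, and Corollary \ref{ci} applies. If $\kappa<1$, then
$$
V_j(x)=\Big\{V_j^0(x)+\frac{\kappa}{1-\kappa}\,\frac{\bar\sigma^2}{n}\B_j(x)'G_j^{-1}\B_j(x)\Big\}(1+o(1)).
$$
In that case $(\hat f_j(x)-f_j(x))/V_j^0(x)^{1/2}$ converges to $N(0,1)$ if and only if $\kappa=0$. For constant $\sigma^2(\cdot)$ its limit is $N(0,1/(1-\kappa))$.
\end{corollary}

Taking $D=2$ gives their limit law for the centered components, with $\lambda=o(n/K)$ in place of $\lambda=o(\sqrt{n/K})$.

\section{Examples}

\subsection{Designs}

If $D$ is fixed and the joint density lies between $c$ and $C$, then (A1) is immediate. Condition (A2) follows by comparison with the uniform law, as in Stone (1985). The same holds for any number of independent blocks of bounded size with such densities.

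Next let $X_1,\dots,X_D$ be a Markov chain whose initial and transition densities lie between $c$ and $C$. By Doeblin's argument, a $t$-step transition density differs uniformly from the marginal density by $O((1-c)^t)$. In $q_{I\cup I'}$ and $q_Iq_{I'}$, replace by a marginal density every transition over a gap at least as long as the distance between $I$ and $I'$. Both become the same product, so (A1) holds with $\zeta(j,k)$ proportional to $|j-k|$. Given the even coordinates, the odd ones are independent with densities bounded below, and conversely. Averaging the two resulting variance bounds gives (A2).

\subsection{Fits that nearly interpolate}

The term $n/D$ in $d^*$ shows that many components smooth one another, even when the penalty is negligible.

\begin{corollary}\label{interp}
Suppose that (A1)--(A4) hold with $1/2<s\le m$, and that $D\asymp n^{2s/(2s+1)}$. Let $K_j=K\le n$, $DK/n\to\infty$ and $0<\lambda_j=\lambda=o((n/K)(DK/n)^{2m})$. Then Theorems \ref{risk}--\ref{var} apply, $n^{-1}\sum_i\hat e_i^2\to0$ in probability, and for fixed $x\in(0,1)$,
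$$
\hat f_j(x)-f_j(x)=O_P(n^{-s/(2s+1)}).
$$
\end{corollary}

Thus each component attains the univariate minimax rate, however small $\lambda$ is.

\section{Discussion}

The other components affect the limiting variance of $\hat f_j$ only through the two numbers $\theta$ and $\rho^2$. Since $\rho^2$ contains $\|\beta\|^2$, their accumulated smoothing bias acts on $\hat f_j$ as extra noise. The limit law is unconditional, and $\beta_j$ and $V_j$ are its center and variance. We do not assert convergence of moments.

The bound $d_j=O(n^\gamma)$, $\gamma<1/2$, controls a drift of order $\max_jd_j/\sqrt n$, and we do not claim that it is necessary. Unbounded design densities, data-driven $\lambda_j$ and the non-identity links of Yoshida and Naito (2014) are not covered.

\section*{Appendix}

An additive function is written $g=g_0+\sum_jg_j$, with $g_0=Eg$ and $Eg_j=0$. Let $\|\cdot\|_r$ be the $L^r$ norm under the law of $X$, and put
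$$
\|g\|_{\max}=\max_{0\le j\le D}\|g_j\|_\infty,\qquad \|g\|_+=\|g\|+\|g\|_{\max}.
$$
On $\mathcal G$ put $\langle g,h\rangle_*=E[gh]+J(g,h)/\theta$, with norm $\|\cdot\|_*$. By (A1),
\begin{equation}\label{cond}
\|E[g_k|X_j]\|_\infty\le Ce^{-\zeta(j,k)}\|g_k\|_1\qquad(k\ne j,\ k\ge1).
\end{equation}
Together with (A2), this gives
\begin{equation}\label{riesz}
\|g\|^2\asymp\sum_{j\ge0}\|g_j\|^2,\qquad \|g\|_*^2\asymp\sum_{j\ge0}\|g_j\|_*^2,\qquad \|E[g|X_j]\|_\infty\le C\|g\|_{\max}.
\end{equation}
Let $z=z(X)$ be the orthonormal basis of $\mathcal G$, and let $z_i=z(x_i)$. Then $\|z'b\|_*^2=b'M^{-1}b$. We identify a vector $k$ with the functional $k(z'b)=k'b$, whose squared dual norm for $\|\cdot\|_*$ is $k'Mk$. If $0\preceq A\preceq CM$, then
\begin{equation}\label{dual}
\|z'Ak\|_*^2\le C^2k'Mk\le C^2|k|^2 .
\end{equation}
Put $w_{j,x}(u)=\B_j(x)'\Gamma_j^{-1}\B_j(u)$ and $(\bar S_jg)(x)=E[w_{j,x}(X_j)g(X_j)]$. Then $nV_j(x)=E[w_{j,x}^2(\sigma^2+\rho^2)]$.

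We use three standard facts about martingale differences $\xi_t$.
\begin{itemize}
\item If $|\xi_t|\le b$ and the conditional variances sum to at most $v$, then $\Pr(\max_t|\sum_{i\le t}\xi_i|\ge x)\le2\exp\{-x^2/(2v+2bx)\}$ (Freedman (1975)).
\item $E|\sum\xi_t|^r\le2\sum E|\xi_t|^r$ for $1\le r\le2$ (von Bahr and Esseen (1965)).
\item For a triangular array, $\sum\xi_t\to N(0,1)$ in law if the sum of the conditional variances tends to one in probability and $\sum E|\xi_t|^{2+\nu}\to0$ (Hall and Heyde (1980), Corollary 3.1).
\end{itemize}

\begin{lemma}\label{spline}
Assume (A1), (A2), (A4) and $K_j>m$.

(a) If $g=\B_j'b$, then $\|g\|_\infty^2\le|b|_\infty^2\le C\max(1,d_j)\|g\|_*^2$. Moreover $z'Mz\le C\sum_j\max(1,d_j)$ everywhere. This part holds with any positive number in place of $\theta$.

(b) At least $\sum_j(cd_j-C)$ eigenvalues of $M$ exceed $c$.

(c) If $d_j\ge1$, then for all $x\in[0,1]$,
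$$
\int_0^1w_{j,x}(u)^2e^{cd_j|u-x|}du\le Cd_j,\qquad\|w_{j,x}\|_1\le C,\qquad\|\bar S_jf_j-f_j\|_\infty\le Ca_j .
$$
For fixed $x\in(0,1)$ and large $d_j$, also $\|w_{j,x}\|^2\ge cd_j$.
\end{lemma}

\pf{Lemma \ref{spline}}
Drop the index $j$ and put $H=K/\max(1,d)$. On intervals of length at least $cH$, the $L^2$ interpolation inequality reads $H^r\|\varphi^{(r)}\|\le C(\|\varphi\|+H^m\|\varphi^{(m)}\|)$ for $r\le m$. Apply it to the spline $\varphi$ of degree $m$ with integer knots and coefficients $b$. Stability of $B$-splines (de Boor (2001)) gives $\|\varphi^{(r)}\|\asymp|\Delta_rb|$, and hence
\begin{equation}\label{GN}
\|g\|_*^2=b'\Gamma b\asymp\frac{|b|^2+\mu|\Delta_mb|^2}{K}\ge\frac cK\sum_{r=0}^mH^{2r}|\Delta_rb|^2 .
\end{equation}

(a) Averaging over windows of length about $H$ gives $|b|_\infty^2\le C(|b|^2/H+H|\Delta_1b|^2)$. Now use (\ref{GN}). The second claim follows from $z(x)'Mz(x)=\sup_{\|g\|_*\le1}g(x)^2$, (\ref{riesz}) and the Cauchy--Schwarz inequality.

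(b) Only components with $d\ge1$ matter, and then $\mu\le H^{2m}$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Call $b_k=\chi((k-k_0)/((p+1)H))$ a bump. If its support is more than $2m$ from both ends, then $|b|^2\asymp H$ and $|Q_mb|\le CH^{-2m}|b|$, so
\begin{equation}\label{bump}
|\Gamma b|\le C|b|/K .
\end{equation}
There are at least $cd-C$ such bumps with supports more than $2m$ apart, and (\ref{bump}) holds on their span. The constraint $Eg=0$ removes at most one dimension. By (\ref{riesz}), $\|g\|_*\le C\|g\|$ on the sum over $j$ of these spaces. The min-max principle gives (b).

(c) We use the exponential weights of Combes and Thomas (1973). Let $T=\diag(e^{a(k-Kx)/H})$ with $|a|$ small. Entrywise,
$$
\Delta_mTb=T(e^{a/H}\Delta_1+e^{a/H}-1)^mb .
$$
By (\ref{GN}), therefore,
\begin{equation}\label{CT}
\Delta_mT^{\pm1}b=T^{\pm1}(\Delta_mb+\xi_\pm),\qquad|\xi_\pm|\le C|a|H^{-m}(Kb'\Gamma b)^{1/2}.
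\end{equation}
Since $G$ is banded, $TGT^{-1}-G$ has norm at most $C|a|/K$. Hence $b'T\Gamma T^{-1}b\ge b'\Gamma b/2$ for a small fixed $|a|$. Take $v=\Gamma^{-1}\B(x)$ and $b=Tv$. Then
$$
b'\Gamma b/2\le b'T\B(x)\le C|b|_\infty\le C(d\,b'\Gamma b)^{1/2},
$$
so $b'\Gamma b\le Cd$. Using both signs of $a$ in (\ref{GN}) and (\ref{CT}), we get
$$
\sum_ke^{2|a||k-Kx|/H}\{v_k^2+H^{2m}(\Delta_mv)_k^2\}\le CKd .
$$
This proves the first bound. By Cauchy--Schwarz it also gives $|v|_1+H^m|\Delta_mv|_1\le CK$, and so $\|w_x\|_1\le C$.

For a spline $g=\B'b$ we have $g(x)-\bar Sg(x)=(\mu/K)(\Delta_mv)'\Delta_mb$. Therefore
$$
\|\bar Sf-f\|_\infty\le C\|f-g\|_\infty+C\mu H^{-m}|\Delta_mb|_\infty .
$$
Extend $f$ to the line with the same smoothness. Its translation-invariant quasi-interpolant satisfies $\|f-g\|_\infty\le CK^{-s}$ and $|\Delta_mb|_\infty\le CK^{-\min(s,m)}$. This suffices if $\mu\le1$ or $s\ge m$. Otherwise, first convolve $f$ with a smooth kernel of order above $s$ and width $1/d$. The convolution has error $O(d^{-s})$ and $m$th derivative $O(d^{m-s})$, and its quasi-interpolant gives the bound $Cd^{-s}$.

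Finally, the bump with $k_0=Kx$ satisfies $1=\B(x)'b=v'\Gamma b\le C|v|\sqrt H/K$ by (\ref{bump}). Thus $\|w_x\|^2\asymp|v|^2/K\ge cd$. $\Box$

\medskip

Lemmas \ref{mom}--\ref{loo} assume (A1)--(A5). They use Proposition \ref{bias}, whose proof below needs only Lemma \ref{spline}. Thus $\sum_jd_j=O(n)$ and $\|\beta\|_{\max}\to0$. Also $\|\beta\|\le C$ and $1-\alpha\ge c$, because $\rho$ is bounded. Fix $\gamma'\in(\gamma,1/2)$ and put
$$
d=n^\gamma,\qquad\Lambda=n^{\gamma'},\qquad\delta_0=(d/n)^{1/2},\qquad\delta=(\Lambda/n)^{1/2}.
$$
Then $\sqrt n\,\delta^2\to0$ and $\sqrt d\,\delta\to0$. By Lemma \ref{spline}(a), $z'Mz\le Cn$, and $\|g\|_+\le C\sqrt d\,\|g\|_*$ on $\mathcal G$.

\begin{lemma}\label{mom}
Let $g,h$ be bounded additive functions, let $0\preceq A\preceq M$, and put $Y(A)=z'Az-\tr A$. For each integer $r\ge1$, with $C$ depending on $r$:

(a) $E[g^2h^{2r}]\le C\|g\|^2\|h\|_+^{2r}$, and
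$$
|E[g^2h^2]-\|g\|^2\|h\|^2-2(E[gh])^2|\le C\|g\|^2\|h\|_{\max}\|h\|_+ .
$$

(b) $\|Y(A)\|_{2r}\le C\sqrt{dn}$.

(c) $|E[ghY(A)]|\le Cd\|g\|\|h\|+\|Y(A)\|(|Eg|\|h\|+|Eh|\|g\|)$, and $\|Y(A)\|^2\le Cd\tr A$.
\end{lemma}

\pf{Lemma \ref{mom}}
For indices $k=(k_1,\dots,k_r)$, repetitions allowed, define the cumulant measure
$$
\mathfrak c_k=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{I\in\pi}{\rm Law}((X_{k_a})_{a\in I}),
$$
where $\pi$ runs over the partitions of the slots $1,\dots,r$. Given $\pi$, attach to each block an independent uniform vector on $[0,1]^D$. Let $U^a$ be the vector of the block containing $a$, and let $\mathfrak u_{k,\pi}$ be the law of $(U^a_{k_a})_a$. The product measure for $\pi$ has a bounded density with respect to $\mathfrak u_{k,\pi}$, namely a product of marginal densities of $X$.

If $\diam k>0$ in the metric $\zeta$, the slots split into two groups at distance at least $\diam k/r$. Making the groups independent turns the cumulant measure into zero. By (A1), it changes each density by $O(e^{-\diam k/r})$. Thus
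\begin{equation}\label{cum}
|\mathfrak c_k|\le\chi(k)\sum_\pi\mathfrak u_{k,\pi},\qquad\chi(k)=Ce^{-\diam k/r}.
\end{equation}
By (A1), the sum of $\chi(k)$ over all indices but one is bounded.

(a) Expanding into components and using (\ref{cum}) and Cauchy--Schwarz, we obtain for additive functions and $r\ge2$
\begin{equation}\label{cum2}
|\cum(g^1,\dots,g^r)|\le C\|g^1\|\|g^2\|\prod_{a\ge3}\|g^a\|_{\max}.
\end{equation}
The first claim follows from the moment-cumulant formula. In the second, the expression inside the absolute value equals
$$
\cum(g,g,h,h)+2Eg\,\cum(g,h,h)+2Eh\,\cum(g,g,h)-2(Eg)^2(Eh)^2,
$$
and (\ref{cum2}) applies again.

(b) Write $z=Ez+\tilde z$ and $\tilde z=\sum_kz^k(X_k)$, with centered $z^k$. Then
$$
Y(A)=2(Ez)'A\tilde z+\tilde Y,\qquad\tilde Y=\tilde z'A\tilde z-E[\tilde z'A\tilde z].
$$
Since $|Ez|=1$, the first term has $\|\cdot\|_*\le C$ by (\ref{dual}). By (a) with $g=1$, its $L^{2r}$ norm is $O(\sqrt d)$.

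Put $A_{kl}(u,v)=z^k(u)'Az^l(v)$. For any $u\in[0,1]^D$, consider the matrix with columns $M^{1/2}z^k(u_k)$. By Lemma \ref{spline}(a) and (\ref{riesz}), its squared operator norm is at most $Cd$ and its squared Frobenius norm is at most $Cn$. Hence, for all $u,v\in[0,1]^D$,
\begin{equation}\label{frob}
|A_{kl}(u_k,v_l)|\le Cd,\qquad\sum_{k,l}A_{kl}(u_k,v_l)^2\le Cdn .
\end{equation}
Expand $E\tilde Y^{2r}$ by the moment-cumulant formula. There are $4r$ slots, grouped into $2r$ pairs, one for each factor $A_{kl}$. Centering removes every partition that has a singleton or one of the pairs as a block. Each remaining block therefore meets at least two pairs.

Apply (\ref{cum}) to each block and condition on the uniform vectors. Each pair $e$ then contributes a nonnegative array $\varphi_e$ with $\ell^2$ norm at most $C\sqrt{dn}$. We sum out one block $I$ at a time, as in Finner (1992). If $I$ meets $b\ge2$ pairs, H\"older's inequality gives
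$$
\sum_{k_I}\chi(k_I)\prod_e\varphi_e\le\prod_e\Big(\sum_{k_I}\chi(k_I)\varphi_e^b\Big)^{1/b}
\le C\prod_e\Big(\sum_{k_{I\cap e}}\varphi_e^2\Big)^{1/2},
$$
with products over those pairs. After the last block, only the product of the $\ell^2$ norms remains. Hence $E\tilde Y^{2r}\le C(dn)^r$.

(c) For centered $g$ and $h$,
$$
E[ghY(A)]=2\cum(g,h,(Ez)'A\tilde z)+2E[g\tilde z]'AE[h\tilde z]+\sum_k\int g_{k_1}\otimes h_{k_2}\otimes A_{k_3k_4}\,d\mathfrak c_k .
$$
By (\ref{cum2}), Bessel's inequality, (\ref{cum}) and (\ref{frob}), the three terms are at most $C\sqrt d$, $2$ and $Cd$ times $\|g\|\|h\|$. Restoring the means gives the first claim.

Let $A$ have eigenvalues $s_l\in[0,1]$ and orthonormal eigenvectors $v_l$, and put $g^l=z'v_l$. Since $\sum_l(Eg^l)^2=1$,
$$
\|Y(A)\|^2=\sum_ls_lE[(g^l)^2Y(A)]\le Cd\tr A+2\|Y(A)\|(\tr A)^{1/2}.
$$
This gives the second claim. $\Box$

\medskip

For $0\le t\le n$ define
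$$
A_t=\frac n\theta P+\frac1\theta\sum_{i\le t}z_iz_i'+(n-t)I .
$$
Thus $A_0=nM^{-1}$, and $2\theta A_n$ is the Hessian of (\ref{crit}) on $\mathcal G$. Let $E_t$ denote integration over the $t$th observation only.

\begin{lemma}\label{eigen}
For some $c_0\in(0,1)$, with probability at least $1-e^{-c\Lambda}$ we have $A_t\succeq c_0nM^{-1}$ for all $t$.
\end{lemma}

\pf{Lemma \ref{eigen}}
We adapt the barrier method of Batson et al.\ (2012) and Srivastava and Vershynin (2013). The barrier is moved back whenever an eigenvalue comes too close to it.

Choose a constant $a>0$ with $\alpha\le1-4a$, and put $b=1/(2-a)$. Start from $F_0=n(P/\theta+I/2)$. Given $F_{t-1}\succ0$, set $\tilde F=F_{t-1}$ if $F_{t-1}\succeq\Lambda I$. Otherwise set $\tilde F=F_{t-1}+\Lambda I$, and call this a reset. Put
$$
R=(\tilde F-bI)^{-1},\qquad F_t=R^{-1}+z_tz_t'/\theta,\qquad\Phi_t=\theta+\tr F_t^{-1}+N_t/(2\Lambda),
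$$
where $N_t$ counts the resets so far. Since $2x/(2-x)\le x+x^2$ on $[0,1]$,
$$
\Phi_0\le\theta+n^{-1}\tr(M+M^2)=1+\alpha\le2-4a .
$$
A reset lowers the trace of the inverse by at least $1/(2\Lambda)$. So the Sherman--Morrison formula gives
$$
\Phi_t-\Phi_{t-1}\le b\tr R^2-\xi,\qquad\xi=\frac{z_t'R^2z_t}{\theta+z_t'Rz_t}\in[0,2/\Lambda].
$$
We have $R^{-1}\succeq(\Lambda-1)I$ and $R^{-1}\succeq nP/\theta-nI$. Combining these with weight $\Lambda/(4n)$ on the second gives $R\preceq4M/\Lambda$.

Suppose that $\Phi_{t-1}\le2-3a$. Then $\theta+\tr R\le2-3a+o(1)$. Lemma \ref{mom}(c), applied to $\Lambda R/4$ and summed over the eigenvectors of $R^2$, gives $E[z'R^2z\,Y(R)]\le C(d/\Lambda)^{1/2}\tr R^2$. By Cauchy--Schwarz, for large $n$,
$$
E_t\xi\ge\frac{(\tr R^2)^2}{E[z'R^2z\,(\theta+z'Rz)]}\ge\frac{\tr R^2}{2-2a}.
$$
Hence $b\tr R^2\le(1-a/2)E_t\xi$. For $\eta=a\Lambda/2$, the inequality $e^{-x}\le1-x+x^2/2$ gives $E_te^{-\eta\xi}\le\exp\{-\eta(1-a/2)E_t\xi\}$. Therefore $e^{\eta\Phi_t}$, stopped when $\Phi_t$ first exceeds $2-3a$, is a supermartingale. That level is exceeded with probability at most $e^{-a^2\Lambda/2}$.

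If it is never exceeded, then $N_n\le4\Lambda$, and
$$
A_t\succeq A_t-F_t\succeq\{(b-1/2)n-4\Lambda^2\}I\succeq cnI .
$$
Averaging this with $A_t\succeq nP/\theta$ completes the proof. $\Box$

\medskip

Define
$$
r_t=f-z'A_t^{-1}\Big\{\theta^{-1}\sum_{i\le t}z_iy_i+(n-t)E[zf]\Big\}.
$$
Then $r_0=-\beta$ and $r_n=f-\hat f$.

\begin{lemma}\label{path}
(a) With probability tending to one, $|\theta+\tr A_n^{-1}-1|\le\delta^2$ and $\max_t\|r_t\|\le C$. Moreover $\|r_n\|_{\max}=o_P(1)$ and $\|r_n\|^2=\rho^2+o_P(1)$.

(b) Let $\ell$ be a nonrandom functional with $\ell'M\ell\le C$ and $\ell(1)=0$, and put $W=z'M\ell$. If $E[W\beta]\to0$ and $E[W^2(\sigma^2+\rho^2)]\to1$, then $\sqrt n\,\ell(\hat f-\bar f)\to N(0,1)$ in law.
\end{lemma}

\pf{Lemma \ref{path}}
For (a) alone, take $\ell=0$. We follow two processes: $u_t=r_t$, for which we set $\iota=1$, and $u_t=nz'A_t^{-1}\ell$, for which we set $\iota=0$. The second starts at $W$, and both satisfy $Eu_0=0$. Put
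$$
R_t=n(A_{t-1}-I)^{-1},\qquad v_t=u_{t-1}+n^{-1}z'R_tE[zu_{t-1}].
$$
These depend only on the first $t-1$ observations. For both processes, the Sherman--Morrison formula gives
\begin{equation}\label{rec}
u_t=v_t-\frac{\omega_te_t}{n}z'R_tz_t,\qquad e_t=v_t(x_t)+\iota\eps_t,\qquad\omega_t=\frac1{\theta+z_t'R_tz_t/n}.
\end{equation}

Let $\mathcal K$ consist of the functional $g\mapsto Eg$ and of $d^{-1/2}$ times each $B$-spline coefficient of each centered component. It has $O(n^2)$ elements, each with $k'Mk\le C$. For a large constant $C_1$, consider the bounds
\begin{equation}\label{stop}
\begin{gathered}
A_t\succeq c_0nM^{-1},\qquad|\theta+\tr A_t^{-1}-1|\le\delta^2,\\
\|u_t\|\le C_1,\qquad\max_{k\in\mathcal K}|k(u_t-u_0)|\le\delta ,
\end{gathered}
\end{equation}
the last two for both processes. They hold at $t=0$. Let $\tau$ be the first time one of them fails, with $\tau=n$ if none does.

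All estimates below concern $t\le\tau$, so (\ref{stop}) holds at $t-1$. Then $R_t$ and its fixed powers are $\preceq CM$, and $\|v_t-u_{t-1}\|_*\le C/n$. Consequently
$$
|Ev_t|\le C\delta,\qquad\|v_t-u_0\|_{\max}=o(1),\qquad\|v_t\|_+\le C\sqrt d .
$$
Write $\omega_t^{-1}=1+\eta_t+Y_t$, where $Y_t=(z_t'R_tz_t-\tr R_t)/n$. Then
$$
\eta_t=\theta+\tr A_{t-1}^{-1}-1+O(1/n)=O(\delta^2).
$$
By Lemma \ref{mom}(b), each conditional $L^r$ norm of $Y_t$ is $O(\delta_0)$. Hence, with probability tending to one, $\omega_t\le2$ for all $t\le\tau$. In every sum of increments we may therefore replace $\omega_t$ by $\min(\omega_t,2)$, and we keep the same symbol. Then
\begin{equation}\label{omega}
|\omega_t-1|\le C|\eta_t+Y_t|,\qquad|\omega_t-1+\eta_t+Y_t|\le C(\eta_t+Y_t)^2 .
\end{equation}

\step{1 (traces)}
We have $A_t^{-1}=R_t/n-\omega_tR_tz_tz_t'R_t/n^2$ and $A_{t-1}^{-1}=(nR_t^{-1}+I)^{-1}$. Hence
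$$
\tr A_t^{-1}-\tr A_{t-1}^{-1}=-n^{-2}(\omega_tz_t'R_t^2z_t-\tr R_t^2)+O(n^{-2}).
$$
By (\ref{omega}) and Lemma \ref{mom}(b), the main term has conditional mean $O((|\eta_t|+\delta_0^2)/n)$ and conditional variance $O(\delta_0^2/n^2)$. The inequalities of Doob and Gronwall give
\begin{equation}\label{trace}
\max_{t\le\tau}|\theta+\tr A_t^{-1}-1|=O_P(\delta_0^2)=o_P(\delta^2).
\end{equation}
Next let $\alpha_t=n\tr A_t^{-2}$, so that $\alpha_0=\alpha$ and $\tr R_t^2/n=\alpha_{t-1}+O(1/n)=O(1)$. The same expansion gives
$$
n(\alpha_t-\alpha_{t-1})=\frac2n(\tr R_t^3-\omega_tz_t'R_t^3z_t)+\omega_t^2\Big(\frac{z_t'R_t^2z_t}n\Big)^2+O(1/n).
$$
The right side is $\alpha_{t-1}^2$ plus a term of conditional $L^1$ norm $O(\delta)$. Comparing with the equation $y'=y^2$ by Gronwall's inequality, we get, uniformly in $t\le\tau$,
\begin{equation}\label{alpha}
\tr R_t^2/n=\alpha\phi_t+o_P(1),\qquad\phi_t=(1-\alpha t/n)^{-1}.
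\end{equation}

\step{2 (linear functionals)}
Let $k_t$ depend only on the first $t-1$ observations, with $k_t'Mk_t\le C$. We claim that, simultaneously for polynomially many such sequences and with probability tending to one,
\begin{equation}\label{lin}
\max_{t\le\tau}\Big|\sum_{i\le t}k_i(u_i-u_{i-1})\Big|\le\delta .
\end{equation}
Put $h_t=z'R_tk_t$, so that $\|h_t\|_*\le C$. By (\ref{rec}),
\begin{equation}\label{incr}
k_t(u_t-u_{t-1})=-n^{-1}\{\omega_th_t(x_t)e_t-E[h_tv_t]\}+O(n^{-2}).
\end{equation}
Let $\delta_1=(\delta_0\delta)^{1/2}$. By Lemma \ref{mom}(a) and (b), the events $|h_t(x_t)|>\sqrt n\,\delta_1$ and $|Y_t|>\delta_1$ have conditional probability smaller than any power of $1/n$. So the braces in (\ref{incr}) have conditional mean $O(\delta_1)$.

Multiply $\omega_th_t(x_t)e_t$ by the indicator of $\{|h_t(x_t)|\le\sqrt n\,\delta_1,\ |e_t|\le\sqrt n\log n\}$. We have $E_te_t^2\le C$, and the condition on $e_t$ is common to all sequences. Hence, with probability tending to one, no term changes. The conditional means change by $O(\delta_1)$. After centering and division by $n$, the terms are bounded by $C\delta_1\log n$, and their conditional variances sum to $O(\delta_1^2)$. Since $\delta/\delta_1$ is a positive power of $n$, Freedman's inequality proves (\ref{lin}).

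\step{3 (second moments)}
Let $u,\tilde u$ be any two of the processes, possibly equal. Let $\psi$ be $1$ or $\sigma^2(X)$, and put $\Psi=E[\psi zz']$. The increment of $E[\psi u_t\tilde u_t]$ consists of two linear terms and the product of the increments. The linear terms sum to $o_P(1)$ by (\ref{lin}), applied with $k_t=E[\psi\tilde u_{t-1}z]$ and its counterpart. The product term is
$$
n^{-2}\omega_t^2e_t\tilde e_t\,z_t'R_t\Psi R_tz_t+O\big(n^{-3/2}(1+|e_t|+|\tilde e_t|)\big).
$$
Here $R_t\Psi R_t\preceq CM$, and by Lemma \ref{mom}(b) its trace is $E[\psi z'R_t^2z]=E\psi\tr R_t^2+O(n\delta_0)$. The same lemma and (\ref{alpha}) show that $\omega_t^2z_t'R_t\Psi R_tz_t/n=\alpha\phi_tE\psi+o_P(1)$, uniformly in $t\le\tau$.

Lemma \ref{mom}(a) gives $Ev_t^4\le Cd$, so $E_t|e_t|^{2+\nu}\le Cd^{\nu/2}$ by interpolation. By the inequalities of von Bahr--Esseen and Doob, the partial sums of $n^{-1}\phi_t(e_t\tilde e_t-E_t[e_t\tilde e_t])$ are uniformly $o_P(1)$. Also $n^{-1}\sum_{t\le\tau}|e_t\tilde e_t|=O_P(1)$. Hence
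$$
E[\psi u_t\tilde u_t]=E[\psi u_0\tilde u_0]+\frac{E\psi}n\sum_{i\le t}\alpha\phi_i\big(E[u_{i-1}\tilde u_{i-1}]+\iota\tilde\iota\bar\sigma^2\big)+o_P(1).
$$
Solve this for $\psi=1$ by Gronwall's inequality and substitute back. Uniformly in $t\le\tau$,
\begin{equation}\label{quad}
E[\psi u_t\tilde u_t]=E[\psi u_0\tilde u_0]+(\phi_t-1)E\psi\,\big(E[u_0\tilde u_0]+\iota\tilde\iota\bar\sigma^2\big)+o_P(1).
\end{equation}
The main term is bounded independently of $C_1$, so we can choose $C_1^2$ above that bound. By Lemma \ref{eigen}, (\ref{trace}), (\ref{lin}) and (\ref{quad}), all of (\ref{stop}) holds at time $\tau$ itself with probability tending to one. On that event no failure occurs. This proves (a), because $\|\beta\|^2+(\phi_n-1)(\|\beta\|^2+\bar\sigma^2)=\rho^2$.

\step{4 (normality)}
Apply (\ref{incr}) to $u_t=r_t$ with $k_t=\ell$. Now $v_t$ and $e_t$ refer to the first process, so $\|v_t\|_{\max}=o(1)$. The function $h_t=z'R_t\ell$ is the $v_t$ of the second process. We obtain
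$$
\sqrt n\,\ell(\hat f-\bar f)=n^{-1/2}\sum_{t\le\tau}\{\omega_th_t(x_t)e_t-E[h_tv_t]\}+o_P(1).
$$
Since $|Eh_t|+|Ev_t|\le C\delta$, Lemma \ref{mom}(c) gives
$$
n^{-1}|E[h_tv_tY(R_t)]|\le C(d/n+\delta_0\delta)\le C\delta^2 .
$$
Also $n^{-2}E[Y(R_t)^2|h_tv_t|]\le n^{-2}\|Y(R_t)\|_8^2\|h_t\|\|v_t\|_4\le C\delta_0^2$. By (\ref{omega}), each summand therefore has conditional mean $O(\delta^2)$. The total drift is $O(\sqrt n\,\delta^2)=o(1)$.

By H\"older's inequality, replacing $\omega_t$ by $1$ changes the conditional second moment by $O(\delta\|h_t\|_4^2)=O(\delta\sqrt d)=o(1)$. By (\ref{quad}), $E[h_tv_t]=-\phi_tE[W\beta]+o_P(1)=o_P(1)$. Lemma \ref{mom}(a) and (\ref{quad}) now show that the conditional variance of the $t$th summand is, uniformly in $t$,
$$
E[\sigma^2h_t^2]+\|h_t\|^2\|v_t\|^2+o_P(1)
=E[\sigma^2W^2]+\|W\|^2\{\phi_t^2(\|\beta\|^2+\bar\sigma^2)-\bar\sigma^2\}+o_P(1).
$$
Since $n^{-1}\sum_t\phi_t^2=(1-\alpha)^{-1}+o(1)$, the average of these variances is $E[W^2(\sigma^2+\rho^2)]+o_P(1)$.

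Finally, by Lemma \ref{mom}(a), $h_t(1+|v_t|)$ has second moment $O(1)$ and fourth moment $O(d^2)$. Interpolation gives $E_t|h_t(x_t)e_t|^{2+\nu}\le Cd^\nu=o(n^{\nu/2})$. The martingale central limit theorem proves (b). $\Box$

\begin{lemma}\label{loo}
(a) $\max_i|(1-S_{ii})/\theta-1|=O_P(\delta)$.

(b) If $g$ is a nonrandom function of one coordinate $X_j$, with $\|g\|\le C$ and $\|g\|_\infty^2\le Cd$, then
$$
\frac1{n\theta^2}\sum_ig(x_{ij})^2\hat e_i^2=E[g^2(\sigma^2+\rho^2)]+o_P(1).
$$
\end{lemma}

\pf{Lemma \ref{loo}}
Let $A_{(i)}=A_n-z_iz_i'/\theta$. Let $r_{(i)}$ be $f$ minus the fit without observation $i$, and set it to zero if $A_{(i)}$ is singular. Define $A_{(12)}$ and $r_{(12)}$ likewise, and put $e_{(i)}=r_{(i)}(x_i)+\eps_i$. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
\frac\theta{1-S_{ii}}=\theta+z_i'A_{(i)}^{-1}z_i,\qquad\hat e_i=(1-S_{ii})e_{(i)},\qquad r_{(i)}-r_n=\frac{\hat e_i}\theta z'A_{(i)}^{-1}z_i .
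\end{equation}

(a) We have $A_{(n)}=A_{n-1}-I$. By Lemma \ref{eigen} and symmetry, $A_{(i)}\succeq cnM^{-1}$ for all $i$ with probability tending to one. Then $\tr A_{(i)}^{-1}=\tr A_n^{-1}+O(1/n)$. Now apply Lemma \ref{mom}(b) conditionally on the other observations, a union bound, and Lemma \ref{path}(a).

(b) By Lemma \ref{mom}(a), used in the same way, the following hold for all $i$ with probability tending to one:
$$
\max_{k\in\mathcal K}|k'A_{(i)}^{-1}z_i|\le\sqrt\Lambda/n,\qquad|r_{(i)}(x_i)|\le n^{1/4}\|r_{(i)}\|_+ .
$$
The first bound and (\ref{dual}) give $\|z'A_{(i)}^{-1}z_i\|_+\le Cn^{-1/2}$. By (\ref{SM}) and (a),
$$
\|r_{(i)}-r_n\|_+\le Cn^{-1/2}\big\{|\eps_i|+n^{1/4}(\|r_n\|_++\|r_{(i)}-r_n\|_+)\big\}.
$$
Since $\max_i|\eps_i|=o_P(\sqrt n)$, we get $\max_i\|r_{(i)}-r_n\|_+=o_P(1)$. Lemma \ref{mom}(a), Lemma \ref{path}(a) and the last part of (\ref{riesz}) now give, uniformly in $i$,
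$$
E_i[g(x_{ij})^2e_{(i)}^2]=E[g^2(\sigma^2+\rho^2)]+o_P(1).
$$
It remains to show that $n^{-1}\sum_i(1-E_i)[g(x_{ij})^2e_{(i)}^2]=o_P(1)$.

With probability tending to one, $\|r_{(i)}\|_+\le C$ for all $i$. The $i$th of these events does not involve observation $i$, and on it $E_i[g(x_{ij})^2|e_{(i)}|^{2+\nu}]\le C$ by Lemma \ref{mom}(a). By Markov's inequality, it therefore suffices to treat, for fixed $T$,
$$
\xi_i=(1-E_i)[g(x_{ij})^2\min(e_{(i)}^2,T)].
$$
We have $|\xi_i|\le C(1+g(x_{ij})^2)$, so $E\xi_1^2=O(d)=o(n)$. Define $\tilde\xi_1$ like $\xi_1$, with $r_{(12)}$ in place of $r_{(1)}$. It does not involve observation 2, so $E[\tilde\xi_1\xi_2]=0$. By Lemma \ref{mom}(a),
$$
E_1|\xi_1-\tilde\xi_1|\le C\min(1,\|r_{(1)}-r_{(12)}\|_+).
$$
Let $\mathcal E$ be the event that $A_{(12)}\succeq cnM^{-1}$, $\theta+\tr A_{(12)}^{-1}\ge3/4$ and $\|r_{(12)}\|\le C$. Deleting the last two observations gives the matrix $A_{n-2}-2I\preceq A_n$ and the error function $r_{n-2}+2z'(A_{n-2}-2I)^{-1}E[zr_{n-2}]$. So $\Pr(\mathcal E)\to1$ by symmetry and Lemmas \ref{eigen} and \ref{path}(a).

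On $\mathcal E$, outside a set of $x_2$ of probability $O(1/n)$, we have $\theta+z_2'A_{(12)}^{-1}z_2\ge1/2$. The analogue of (\ref{SM}) then gives $\|r_{(1)}-r_{(12)}\|_+\le C\delta_0|r_{(12)}(x_2)+\eps_2|$. Hence
$$
|E[\xi_1\xi_2]|\le C\{\delta_0\sqrt d+d/n+\Pr(\mathcal E^c)\}\to0 .
$$
By exchangeability, $n^{-1}\sum_i\xi_i\to0$ in $L^2$. $\Box$

\medskip

We now turn to the statements of Sections 3 and 4.

\pf{Proposition \ref{bias}}
Lemma \ref{spline}(a) and (b) give $c\sum d_j\le\tr M^2\le\tr M\le C\sum d_j$. Part (c) gives the order of $V_j$.

For the bias, work in the direct sum of the centered spaces $L^2(q_j)$. Let $\bar S=\diag(\bar S_j)$, which is self-adjoint with $0\preceq\bar S\preceq I$. Let $(\mathcal Cg)_j=\sum_{k\ne j}E[g_k|X_j]$. The normal equations for $\bar f$ read
$$
(I+\bar S\mathcal C)\beta=\beta^0,\qquad\beta_j^0=\bar S_jf_j-f_j .
$$
By (A2), $F=I-\bar S+\bar S^{1/2}(I+\mathcal C)\bar S^{1/2}\succeq cI$. So $(I+\bar S\mathcal C)^{-1}=I-\bar S^{1/2}F^{-1}\bar S^{1/2}\mathcal C$ has bounded norm.

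Fix $j$, and let $T$ multiply the $k$th component by $e^{-a\zeta(j,k)}$. It commutes with $\bar S$. By (\ref{cond}) and Schur's test, $T\mathcal CT^{-1}-\mathcal C$ has norm $O(a)$. For a small fixed $a$, the operator $T(I+\bar S\mathcal C)T^{-1}$ thus has a bounded inverse. With Lemma \ref{spline}(c), this gives
$$
\sum_ke^{-2a\zeta(j,k)}\|\beta_k\|^2\le C\sum_ke^{-2a\zeta(j,k)}a_k^2 .
$$
The normal equations, Lemma \ref{spline}(c) and (\ref{cond}) also give $\|\beta_j\|_\infty\le Ca_j+C\sum_ke^{-\zeta(j,k)}\|\beta_k\|$. The first claim follows by Cauchy--Schwarz, and the second by summing over $j$. $\Box$

\pf{Proposition \ref{common}}
We have $\dim\ker P=1+D(m-1)=o(n)$, so $\theta$ exists. Let $d^0$ be the minimum of the first two terms in $d^*$, so that $d_1\le d^0$. If $\theta\ge1/2$, then $d_1\asymp d^0$. If $\theta<1/2$, then $n/2<\tr M\le CD\max(1,d_1)$, so $d_1\ge cn/D$. In both cases $d_1\ge cd^*\to\infty$, and Proposition \ref{bias} gives $d_1\le Cn/D$. Hence $d_1\asymp d^*$.

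Under the additional conditions, Proposition \ref{bias} gives $\|\beta\|=O(1)$. It remains to bound $1-\alpha$ from below. Passing to subsequences, we may assume that $\mu_1\to0$ or that $\mu_1\ge c$.

If $\mu_1\to0$, then $P/\theta\preceq C\mu_1I$, so $1-\theta=(1+o(1))DK/n$. This forces $\limsup DK/n\le1$, and the inequality is strict by assumption. Since $\alpha\le1-\theta$, the claim follows.

Now let $\mu_1\ge c$. By Lemma \ref{spline}(b), at least $c_1Dd_1$ eigenvalues of $M$ exceed some constant $c_1>0$. For fixed $t>0$ and large $n$, Lemma \ref{spline}(a) bounds the number of eigenvalues of $P/\theta$ below $t$ by
$$
2\tr(I+P/(t\theta))^{-1}\le Ct^{1/(2m)}Dd_1 .
$$
For small $t$, at least $c_1Dd_1/2$ eigenvalues of $M$ therefore lie in $[c_1,1/(1+t)]$. Thus
$$
1-\alpha=\theta+n^{-1}\tr(M-M^2)\ge\theta+c(1-\theta)\ge c.\qquad\Box
$$

\pf{Theorem \ref{risk}}
Strict convexity follows from Lemma \ref{eigen}. The last two claims follow from Lemmas \ref{path}(a) and \ref{loo}(a). Let $\tilde f_j$ be the $j$th component of $\hat f$, centered under the law of $X_j$, and let $\mathbb P_n$ denote the sample mean. Then $\hat f_j=\tilde f_j-\mathbb P_n\tilde f_j$, so
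$$
\max_j\|\hat f_j-f_j\|_\infty\le2\|r_n\|_{\max}+\max_j|\mathbb P_nf_j| .
$$
The first term is $o_P(1)$ by Lemma \ref{path}(a). The second is $o_P(1)$ because $E\sum_j(\mathbb P_nf_j)^2\le CD/n\to0$. $\Box$

\pf{Theorem \ref{clt}}
We first show that the empirical centering is negligible. Put $h=\tilde f_j-\bar f_j$, so that $\|h\|_\infty=o_P(1)$. Subtracting the normal equations for $\hat f$ and $\bar f$ gives
$$
J(h,h)/\theta=\frac1{n\theta}\sum_i\hat e_ih(x_{ij})+E[\beta h].
$$
This is $o_P(1)$ by Lemma \ref{loo}(b) with $g=1$. Hence $\|h\|_*=o_P(1)$. By Lemma \ref{spline}(a), $E|\Gamma_j^{-1/2}(\mathbb P_n\B_j-E\B_j)|^2\le Cd_j/n$. Since $Eh=0$, it follows that $\mathbb P_nh=o_P(\sqrt{d_j/n})$. Also $\mathbb P_n\bar f_j=O_P(n^{-1/2})$. So $\hat f_j$ may be replaced by $\tilde f_j$.

Let $\ell_{j,x}(g)=g_j(x)$ and $W_{j,x}=z'M\ell_{j,x}$. Then $\ell_{j,x}(1)=0$ and $\ell_{j,x}'M\ell_{j,x}\le Cd_j$. For $g\in\mathcal G$,
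$$
\langle w_{j,x}-W_{j,x},g\rangle_*=g_0+\sum_{k\ge1,\,k\ne j}E[w_{j,x}g_k].
$$
By (\ref{cond}) and $\|w_{j,x}\|_1\le C$, the right side is $O(\|g\|)$. Hence $\|W_{j,x}-w_{j,x}\|\le C$.

For a unit vector $(c_1,\dots,c_l)$, put $\ell=\sum_ac_a\{nV_{j_a}(t_a)\}^{-1/2}\ell_{j_a,t_a}$. Since $nV_j\asymp d_j\to\infty$, we have $\ell'M\ell\le C$, and $W=z'M\ell$ is within $o(1)$ in $L^2$ of $\sum_ac_a\{nV_{j_a}(t_a)\}^{-1/2}w_{j_a,t_a}$. By (\ref{riesz}), $E[W\beta]\to0$.

For $j\ne k$, the bounded bivariate density gives $E|w_{j,x}w_{k,x'}|\le C$. For $x\ne x'$, Lemma \ref{spline}(c) gives $E|w_{j,x}w_{j,x'}|\le Cd_je^{-cd_j|x-x'|}$. Therefore $E[W^2(\sigma^2+\rho^2)]\to1$. Lemma \ref{path}(b) and the Cram\'er--Wold device finish the proof. $\Box$

\pf{Theorem \ref{var}}
Put $\hat G=Z_j'Z_j/n$, $\hat\Gamma=\hat G+\lambda_jQ_m/(n\hat\theta)$, $v=\Gamma_j^{-1}\B_j(x)$, $\hat v=\hat\Gamma^{-1}\B_j(x)$ and $\hat w=\B_j'\hat v$. Then
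$$
n\hat V_j(x)=\frac1{n\hat\theta^2}\sum_i\hat w(x_{ij})^2\hat e_i^2 .
$$
Since $\B_j'\Gamma_j^{-1}\B_j\le Cd_j$, both $\Gamma_j^{-1/2}(\hat G-G_j)\Gamma_j^{-1/2}$ and $\Gamma_j^{-1/2}(\hat G-G_j)v$ have expected squared Frobenius norm $O(d_j^2/n)$. Lemma \ref{loo}(a) gives $\theta/\hat\theta=1+O_P(\delta)$. Hence $\hat\Gamma\succeq\Gamma_j/2$ with probability tending to one. From $\hat v-v=\hat\Gamma^{-1}(\Gamma_j-\hat\Gamma)v$ we get $\|\hat w-w_{j,x}\|_*=O_P(\delta\sqrt{d_j})$, and so
$$
\|\hat w-w_{j,x}\|_\infty=O_P(\delta d_j)=o_P(\sqrt{d_j}).
$$
By Lemma \ref{loo}(b) with $g=1$, this error changes $\{n\hat V_j(x)\}^{1/2}$ by $o_P(\sqrt{d_j})$. The same lemma with $g=w_{j,x}/\sqrt{d_j}$ then gives $n\hat V_j(x)=nV_j(x)+o_P(d_j)$. $\Box$

\pf{the corollaries}
Corollary \ref{ci} follows from Proposition \ref{bias} and Theorems \ref{clt} and \ref{var}.

In Corollary \ref{sharp}, $d^*\asymp K$ and $DK^{-2}=O(n/K^3)\to0$. So (A5) holds by Proposition \ref{common}. Moreover $a_j=O(1/K)=o(\sqrt{K/n})$ and $\|\beta\|\to0$. If $\kappa<1$, then $\theta\ge1-\dim\mathcal G/n\ge c$, so $\mu_j\to0$. Hence $M-I$ and $G_j^{-1/2}\Gamma_jG_j^{-1/2}-I$ tend to zero in operator norm. Thus $\alpha\to\kappa$ and $\rho^2=\bar\sigma^2\kappa/(1-\kappa)+o(1)$. The remaining claims follow from (\ref{V}) and $cG_j\preceq\Sigma_j\preceq CG_j$.

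In Corollary \ref{interp}, $d^*=n/D\asymp n^{1/(2s+1)}$ for large $n$, and Proposition \ref{common} gives (A5). By Proposition \ref{bias}, both $\beta_j(x)$ and $V_j(x)^{1/2}$ are $O(n^{-s/(2s+1)})$. Since $d_j=o(K)$, we have $\mu_j=(K/d_j)^{2m}\asymp(DK/n)^{2m}$, and so $\theta=\lambda K/(n\mu_j)\to0$. Lemma \ref{loo}(b) gives $n^{-1}\sum_i\hat e_i^2=O_P(\theta^2)$. $\Box$

\end{document}
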